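\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\paragrf}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\tmax}{T^{\max}}
\newcommand{\bsum}{B^{\Sigma}}
\newcommand{\bmax}{B^{\max}}
\newcommand{\qsum}{Q^{\Sigma}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{One Partitioning for All Processor Counts:\\
Processor-Oblivious Schedules of Bounded-Degree DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Gao used the number $p$ of processors to partition several
cache-oblivious algorithms, and obtained better bounds than those known for
processor-oblivious counterparts. This raises the question of how much the
knowledge of $p$ is worth. We study it for an arbitrary bounded-degree
computation DAG, executed without recomputation, in the model where an
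oblivious program is folded onto the available processors.

Suppose that one DAG has a bulk-synchronous schedule for each
$p=2,4,\dots,P$, each with at most $S$ supersteps. The schedules may be
unrelated to one another. Suppose that their processor-time products,
superstep counts and total communication do not decrease with $p$, as is
true of every oblivious program. We turn them into a single
processor-oblivious program that matches all of them, within a factor
$O(\log^6(PS))$ in time and $O(\log P)$ in supersteps and in total
communication. The main tool is a random change of time that merges
arbitrary schedules of a DAG without overloading a processor of any of them.

As a consequence, on a uniform hierarchical machine that has unbounded
memories and charges per barrier and per word, the optimal cost of every
bounded-degree DAG is determined by one-level optima up to a polylogarithmic
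factor. We also reduce the overhead of network-oblivious stencil algorithms
from $2^{O(\sqrt{\log n})}$ to $\log^{O(1)}n$. Two lower bounds show what
awareness does buy. On the LCS grid, an oblivious program with linear speedup
up to $n$ processors needs $\Omega(\log n)$ times more supersteps at some
processor count. If communication is measured at the busiest processor, some
DAGs force a loss of $\Omega(\sqrt P)$.
\end{abstract}

\section{Introduction}

\begin{table}[!ht]
\centering
\caption{Main results. ``PA'' and ``PO'' mean processor-aware and
processor-oblivious. All DAGs have bounded degree. The count $p\le P$ is a
power of two, and $\Lambda=\log(PS)$, where $S$ bounds the supersteps of the PA
schedules. $\bsum$ is total communication and $\bmax$ is communication along
the critical path.}
\label{tab:main}
\begin{tabular}{llll}
\toprule
Upper bounds & Time & Supersteps & Communication\\
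\midrule
Any DAG, monotone PA costs (Cor.~\ref{cor:mono})
 & $O(\Lambda^6)\times$ PA & $O(\log P)\times$ PA & $\bsum\le\log P\times$ PA\\
Any DAG, against time $\sigma T_1/p$ (Cor.~\ref{cor:opt})
 & $O(\log^6(PT_1))\,\sigma T_1/p$ & & $\bsum\le4\times$ optimum\\
\midrule
PO 1D stencil \cite{BPPSS} & & & $O(n\,4^{\sqrt{\log n}})$\\
PO 1D stencil (Cor.~\ref{cor:grid})
 & $O((n^2/p)\log^7n)$ & $O(p\log n)$ & $O(n\log^8n)$\\
PO 2D stencil \cite{BPPSS} & & & $O((n^2/\sqrt p)\,8^{\sqrt{\log n}})$\\
PO 2D stencil (Cor.~\ref{cor:grid})
 & $O((n^3/p)\log^7n)$ & $O(\sqrt p\log n)$ & $O((n^2/\sqrt p)\log^8n)$\\
\midrule
Lower bounds for PO programs & & & \\
\midrule
LCS grid, $P=n$ (Thm.~\ref{thm:lcs})
 & \multicolumn{3}{l}{time $\sigma n^2/p$ and $gp$ supersteps for all $p$ imply
 $g\sigma^2=\Omega(\log n)$}\\
Some DAG (Thm.~\ref{thm:poly})
 & \multicolumn{3}{l}{a loss of $\Omega(\sqrt P)$ in time or in $\bmax$}\\
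\bottomrule
\end{tabular}
\end{table}

A cache-oblivious algorithm \cite{FLPR} is analyzed on two levels of memory and
then performs well on a whole memory hierarchy. Ballard et al.\ \cite{BDHS}
asked for a technique with the same effect on other architectures, and noted
that no systematic way of deriving upper and lower bounds for them was known.

There are two ways to treat the number $p$ of processors. A processor-aware
(PA) algorithm chooses its partitioning and its order of execution after seeing
$p$. A processor-oblivious (PO) algorithm is written once and is mapped to the
machine by a runtime scheduler \cite{FS,GNS} or by \emph{folding}
\cite{BPPSS,CRSB}. Folding gives each real processor a block of consecutive
virtual processors. All foldings of a program are views of one execution, so
their bounds hold at all levels of a hierarchical machine simultaneously. This
makes folding a natural parallel analogue of cache-obliviousness.

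Tang and Gao \cite{TG} argued for awareness. Their processor-aware but
cache-oblivious (PACO) algorithms balance the work almost exactly on any $p$ in
a certain range, including primes, and usually have better communication bounds
than the known PO algorithms. Their comparison is between upper bounds, and it
leaves open whether the gaps are inherent. On the oblivious side, good programs
have been found one problem at a time. Bilardi et al.\ \cite{BPPSS} gave optimal
ones for matrix multiplication, FFT and sorting, but their algorithms for
stencils lose a factor $2^{\Theta(\sqrt{\log n})}$. We know of no earlier
general method for making a PA algorithm oblivious with polylogarithmic loss.

\paragrf{Contributions (Table~\ref{tab:main}):}
We give such a method (Theorem~\ref{thm:main}). Its input is one bounded-degree
DAG with a schedule for each $p=2,4,\dots,P$. The DAG need not be recursive,
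series-parallel or shallow. Its output is one PO program. If the input costs
are monotone in $p$, as the costs of every PO program are, then each folding of
the output matches the corresponding input schedule in time, supersteps and
total communication, up to polylogarithmic factors. With one-word cache lines,
its cache misses exceed those of any chosen sequential order by an additive
term that does not depend on the cache size.

We draw three consequences. First, if the input schedules have linear speedup,
one program attains a speedup within $1+\epsilon$ of ideal on any number of
processors with any speeds, given a polylogarithmic amount of spare parallelism
(Corollary~\ref{cor:hetero}). This is the kind of balance sought in \cite{TG},
obtained here for a general DAG by a program that does not depend on $p$.
Second, on uniform hierarchies with unbounded memories and per-word costs,
one-level bounds determine the optimum up to a polylogarithmic factor
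(Corollary~\ref{cor:hier}). This answers the question of Ballard et al.\ for
that class of machines. Third, stencils in every fixed dimension have
network-oblivious algorithms with polylogarithmic overhead
(Corollary~\ref{cor:grid}).

We also prove that awareness has real advantages. A logarithmic loss in
supersteps is unavoidable on the LCS grid at linear speedup
(Theorem~\ref{thm:lcs}). The requirement of \cite{TG} that \emph{communication}
be balanced too can cost a PO program a polynomial factor
(Theorem~\ref{thm:poly}). Corollary~\ref{cor:band} gives a condition under which
it does not.

\section{Models}

A computation is a DAG $G=(V,E)$ with $T_1=|V|$ unit-time operations and degree
at most a constant $\Delta$. Each operation is executed once. Each edge carries
one word, so a large fan-out has to be expressed by copy vertices that belong
to $G$. We do not charge for reading the input or writing the output.
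Logarithms are binary.

\paragrf{Schedules:}
We use bulk-synchronous schedules \cite{Val90}. A schedule on $p$ processors
gives each vertex $v$ a processor $\pi(v)$ and a superstep
$s(v)\in\{1,\dots,S\}$. An edge $(u,v)$ is \emph{cut} if $\pi(u)\ne\pi(v)$. Every
edge satisfies $s(u)\le s(v)$, and every cut edge satisfies $s(u)<s(v)$. The
vertices that share a processor and a superstep form a \emph{task}, which is
executed in a specified topological order.

A \emph{PA algorithm} is a family $A_2,A_4,\dots,A_P$ of schedules of the same
DAG, where $P=2^K\ge2$ and $A_q$ has $q$ processors. We assume that these
schedules have no empty supersteps. Processor counts are powers of two except in
Section~\ref{sec:hetero}.

\paragrf{PO programs:}
We follow Bilardi et al.\ \cite{BPPSS}, with words exchanged through a shared
memory. Section~\ref{sec:dist} treats explicit messages. A \emph{PO program} on
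$2^h$ virtual processors gives each vertex an \emph{address} in $\{0,1\}^h$ and a
\emph{step}. Consecutive steps are separated by a barrier, which has a
\emph{level} in $\{1,\dots,h\}$. An edge has level $i$ if the addresses of its
ends first differ in bit $i$. We require that no edge lead to an earlier step,
and that every edge of level $i$ cross a barrier of level at most $i$. The
program also fixes one topological order $\prec$ of $G$.

The \emph{folding} onto $p=2^i$ processors assigns each vertex by the first $i$
bits of its address, keeps only the barriers of level at most $i$, and executes
each task in the order $\prec$. It is a schedule in the sense above.

\paragrf{Caches:}
Cache bounds refer to private ideal caches \cite{FS} of $Z\ge\Delta$ words, with
one-word lines. An edge is either \emph{kept} in one processor's cache from its
tail to its head, or it counts as a miss. While a vertex executes, its own edges
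and the processor's other pending kept edges must fit in the cache. We write
$Q_1(Z)$ for the least number of misses when one processor follows $\prec$, and
$\qsum_p(Z)$ for the least total number in the folding onto $p$ processors.

\section{PO Algorithm Design and Analysis}

\paragrf{General PO algorithm:}
Each schedule $A_q$ tells us when and where a vertex runs. We rescale its time
to $[0,1]$, distort it by a random increasing function, and add the $K$
distorted clocks. The sum determines the step of the vertex. Bit $i$ of its
address is a random function of the processors that own it in
$A_2,\dots,A_{2^i}$.

\paragrf{Invariant:}
In every superstep of the new program, the vertices owned by any one processor
of any $A_q$ appear at no more than a polylogarithmic multiple of their
original rate.

\paragrf{Comparison with classic approaches:}
Classic PO designs nest one schedule inside another. If we ran the supersteps of
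$A_2$ in turn, those of $A_4$ inside each of them, and so on, the superstep
counts could multiply. If we instead followed the order of $A_P$, only one part
of the partition of $A_q$ might be active at a time, and the virtual processors
of the other parts would be idle. Adding the clocks avoids the first problem.
The random distortion avoids the second.

\subsection{Complexity counting}

A \emph{weight} is a function $c:V\to[0,1]$, and $c(U)=\sum_{v\in U}c(v)$. For a
schedule $A$ let
\[
T^c(A)=\sum_{\text{supersteps }s}\ \max_{\text{tasks }U\text{ of }s}c(U).
\]
The time $\tmax(A)$ is the case $c\equiv1$. The number of supersteps is $S(A)$,
and the number of cut edges is $\bsum(A)$. The communication along the critical
path, $\bmax(A)$, is the sum over supersteps of the largest number of ends of cut
edges in one task. A subscript $p$ denotes the same quantity for the folding of
a PO program onto $p$ processors.

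Merging processors in groups of $\gamma$ multiplies $T^c$ by at most $\gamma$ and
cuts no new edge. Merging supersteps does not increase $T^c$. Hence in every PO
program
\begin{equation}\label{eq:mono}
p\,T^c_p,\qquad S_p,\qquad \bsum_p\qquad\text{are nondecreasing in }p.
\end{equation}
We therefore compare with the monotone envelopes of the PA costs,
\[
\overline T^{\,c}(q)=\max_{q'\le q}\frac{q'}{q}\,T^c(A_{q'}),
\qquad
\overline S(q)=\max_{q'\le q}S(A_{q'}),
\]
and write $\overline T$ when $c\equiv1$. Note that
$c(V)/q\le\overline T^{\,c}(q)$. We put $\Lambda=\log(P\,\overline S(P))$, so that
$K\le\Lambda\le\log(PT_1)$.

The \emph{space} $M$ of a PA algorithm is the largest number of edges with an
executed tail and an unexecuted head in any state of any $A_q$. A state consists
of all supersteps before some $s$, together with a prefix of each task of $s$.

\subsection{Distorting a clock}

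Fix an integer $r\ge1$. Let the variables $\xi_{l,b}$ be independent and uniform
on $[0,1]$, and for $x\in[0,1]$ define
\begin{equation}\label{eq:f}
f(x)=x+\frac1{2r}\sum_{l=1}^{r}2^{-l}\sum_{b=0}^{2^l}
\xi_{l,b}\,\max\{0,\,1-|2^lx-b|\}.
\end{equation}
The inner sum interpolates the values $\xi_{l,b}$ linearly. Each $l$ therefore
changes the slope by at most $1/(2r)$. Hence all slopes of $f$ lie in
$[1/2,3/2]$, and $0\le f\le3/2$.

The next lemma says that items which are spread out in $x$ stay spread out in
$f(x)$, even after each is shifted by an arbitrary offset. In our application
the offset is the sum of all the other clocks.

\begin{lemma}\label{lem:clock}
Consider finitely many items $v$, with fixed positions $x_v\in[0,1]$, offsets
$o_v\in\mathbb R$ and weights $c_v\ge0$. Let $2^{-r}\le\delta\le1$ and $\rho>0$.
Suppose that for every interval $J$ with $|J|\ge\delta$, the items with
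$x_v\in J$ weigh at most $\rho|J|$. Fix an interval $I$ of length $\delta$, and let
$X$ be the weight of the items with $f(x_v)+o_v\in I$. Then for every $y>0$,
\[
\Pr\,[X>64r^2\rho\delta y]\le2e^{-y}.
\]
\end{lemma}

\begin{proof}
\textbf{Outline:}
Wherever some items have landed, another item at distance $d$ from all of them
still has independent randomness of order $d/r$. This bounds all moments of $X$.

\paragrf{More details:}
Let $F_v$ be the event $f(x_v)+o_v\in I$. Take items $v_1,\dots,v_j$, not
necessarily distinct. Put $d_1=1$, and $d_i=\min_{i'<i}|x_{v_i}-x_{v_{i'}}|$ for
$i>1$. We claim that
\begin{equation}\label{eq:step}
\Pr[F_{v_1}\cap\dots\cap F_{v_i}]\le
\frac{16r\delta}{\max\{d_i,2\delta\}}\,
\Pr[F_{v_1}\cap\dots\cap F_{v_{i-1}}].
\end{equation}
If $d_i<2\delta$, the factor exceeds $1$. Otherwise choose $l$ with
$d_i/4<2^{-l}\le d_i/2$. Then $1\le l\le r$. Let $b$ be an integer nearest to
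$2^lx_{v_i}$. The hat function of $\xi_{l,b}$ is at least $1/2$ at $x_{v_i}$, and it
vanishes at distance $\frac32 2^{-l}$ or more from $x_{v_i}$. So the earlier events
do not depend on $\xi_{l,b}$, while its coefficient in $f(x_{v_i})$ is at least
$2^{-l}/(4r)>d_i/(16r)$. Conditioning on all the other variables proves
\eqref{eq:step}.

Next, for every $z\in[0,1]$,
\begin{equation}\label{eq:shell}
\sum_v\frac{c_v}{\max\{|x_v-z|,2\delta\}}\le2\rho r.
\end{equation}
Indeed, the items within distance $2\delta$ of $z$ contribute at most $2\rho$. So do
the items at distance in $(2^a\delta,2^{a+1}\delta]$ for each $a\ge1$, and there are
none for $a\ge r$.

Expand $\Ex X^j$ as a sum over $(v_1,\dots,v_j)$ and apply \eqref{eq:step}. Sum over
$v_j$ first, then over $v_{j-1}$, and so on. For $i>1$, the quantity
$1/\max\{d_i,2\delta\}$ is at most the sum of $i-1$ kernels of the form in
\eqref{eq:shell}. For $i=1$ one kernel suffices. The sum over $v_i$ thus contributes
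a factor of at most $32\,i\,r^2\rho\delta$, and
\[
\Ex X^j\le j!\,(32r^2\rho\delta)^j.
\]
It follows that $\Ex\exp(X/(64r^2\rho\delta))\le\sum_{j\ge0}2^{-j}=2$. Markov's
inequality finishes the proof.
\end{proof}

\paragrf{Discussion:}
The moment calculation is Berman's method of local nondeterminism \cite{Ber},
applied to a random function that is increasing and so preserves dependencies.
Random delays play a similar role in packet routing and job-shop scheduling
\cite{LMR,SSW}. There each job can be delayed independently, which is not
possible for the parts of a general DAG.

\subsection{Nesting the partitions}

The common refinement of $A_2,\dots,A_p$ can have far more than $p$ parts. The
following lemma packs them into $p$ processors, one address bit at a time,
without losing a constant factor per bit.

\begin{lemma}\label{lem:hash}
Consider a finite rooted tree whose leaves all have depth $i\ge1$. The leaves have
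nonnegative masses with total $\mu$, and the mass of a node is that of the leaves
below it. Suppose that $\beta>0$ and that every node of depth $j\ge1$ has mass at
most $2^{i-j}\beta$. Give each non-root node an independent fair bit, and let the
address of a leaf be the sequence of bits on its path. Then for every
$z\in\{0,1\}^i$ and $\epsilon,y>0$, the mass of the leaves with address $z$ is at most
\[
(1+\epsilon)\,2^{-i}\mu+(1+1/\epsilon)\,i\beta y
\]
with probability at least $1-e^{-y}$.
\end{lemma}

\begin{proof}
Let $X_j$ be $2^{j-i}$ times the mass of the depth-$j$ nodes whose paths agree with
the first $j$ bits of $z$. Then $X_0=2^{-i}\mu$, and $X_i$ is the mass in question.
Given the bits of depth less than $j$, the variable $X_j$ is a sum of independent
terms in $[0,\beta]$, and its mean is $X_{j-1}$. Since $e^x-1\le x/(1-x)$ on $[0,1)$,
\[
\Ex\bigl[e^{\alpha X_j}\mid\text{bits of depth}<j\bigr]
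\le\exp\Bigl(\frac{\alpha}{1-\alpha\beta}\,X_{j-1}\Bigr)
\qquad(0<\alpha<1/\beta).
\]
Put $\alpha_j=1/((i/\epsilon+j)\beta)$, so that
$\alpha_j/(1-\alpha_j\beta)=\alpha_{j-1}$. Induction gives
$\Ex e^{\alpha_iX_i}\le e^{\alpha_0X_0}$. Hence $X_i\le(\alpha_0X_0+y)/\alpha_i$ except
with probability $e^{-y}$. This is the stated bound.
\end{proof}

\subsection{The PO program}

The theorem has a parameter $\lambda$ that trades spare parallelism for better
balance. The basic case is $\lambda=\epsilon=m=1$.

\begin{theorem}\label{thm:main}
Let $A_2,\dots,A_P$ be any PA algorithm for $G$, with space $M$, and let $\prec$ be
any topological order of $G$. Let $\lambda$ be a power of two with
$1\le\lambda<P$, and let $0<\epsilon\le1$. Let $\mathcal C$ be a set of $m\le P$
nonzero weights that contains the constant $1$. There is a PO program on
$P/\lambda$ virtual processors, with order $\prec$, that has the following
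properties for every $p$ with $2\le p\le P/\lambda$. Write $q=\lambda p$.
\begin{enumerate}
\item[(a)] For every $c\in\mathcal C$,
\[
T^c_p\le(1+\epsilon)\frac{c(V)}p+
O\Bigl(\frac{\Lambda^6}{\epsilon}\Bigr)
\bigl(m\,\overline T^{\,c}(q)+\overline S(q)\bigr).
\]
For $c\equiv1$ the term $\overline S(q)$ can be omitted.
\item[(b)] $S_p\le24K\,\overline S(q)$.
\item[(c)] Every edge cut by the folding onto $p$ processors is cut by one of
$A_2,\dots,A_q$.
\item[(d)] $\qsum_p(Z)\le Q_1(Z)+48K^2M\,\overline S(q)$ for every $Z$.
\end{enumerate}
The hidden constant is absolute. The randomized construction below yields such a
program with probability at least $1/2$.
\end{theorem}

\begin{proof}
\textbf{The clocks:}
For each schedule $A_a$ we define $t_a:V\to[0,1]$. Lay out its supersteps from left
to right. Superstep $s$ receives an interval of length
\[
\frac1{2m}\sum_{c\in\mathcal C}
\frac{\max_{\text{tasks }U\text{ of }s}c(U)}{T^c(A_a)},
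\]
followed by a gap of length $1/(2S(A_a))$. The total length is $1$. Each task of
$s$ places its vertices, in its own order, in consecutive slots starting at the
left end of the interval. The slot of $v$ has length
$\frac1{2m}\sum_c c(v)/T^c(A_a)$, so the slots fit. Let $t_a(v)$ be the left end of
the slot of $v$. For every edge $(u,v)$,
\begin{equation}\label{eq:gap}
t_a(v)-t_a(u)\ge\frac1{2m\,\tmax(A_a)},
\qquad\text{and}\qquad
t_a(v)-t_a(u)\ge\frac1{2S(A_a)}\ \text{ if $A_a$ cuts it.}
\end{equation}
The slots of one processor are disjoint. Among those that start in an interval
$J$, all but the last lie inside $J$. So for the set $U$ of all vertices of one
processor of $A_a$,
\begin{equation}\label{eq:rate}
c(\{v\in U:t_a(v)\in J\})\le2m\,T^c(A_a)\,|J|+1.
\end{equation}

\paragrf{The program:}
Let
\[
R(q)=\min\Bigl\{\overline S(q),\ m\min_a\tmax(A_a)\Bigr\},
\]
and let $\delta_p$ be the largest power of two that is at most $1/(4R(\lambda p))$.
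Then $\delta_p$ is nonincreasing in $p$, and $1/\delta_p<8R(\lambda p)$. Put
$r=\log(1/\delta_{P/\lambda})=O(\Lambda)$. Draw independent copies
$f_2,f_4,\dots,f_P$ of \eqref{eq:f} and a uniform shift $\zeta\in[0,1)$, and set
\[
t(v)=\zeta+\sum_a f_a(t_a(v))\ \in[0,3K).
\]
A \emph{$p$-window} is an interval $[j\delta_p,(j+1)\delta_p)\subseteq[0,3K)$ with $j$
an integer. The steps of the program are the $(P/\lambda)$-windows, and $v$ belongs
to the step that contains $t(v)$. The level of the barrier at time $x$ is the least
$i\ge1$ such that $x$ is a multiple of $\delta_{2^i}$. The supersteps of the folding
onto $p$ processors are then exactly the $p$-windows. There are $3K/\delta_p$ of
them, which proves (b).

Let $\pi_a(v)$ be the processor of $v$ in $A_a$. For $1\le i\le\log(P/\lambda)$, the
\emph{$i$-th signature} of $v$ is $(\pi_2(v),\pi_4(v),\dots,\pi_{\lambda2^i}(v))$. Draw
an independent fair bit for each signature that occurs. Bit $i$ of the address of
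$v$ is the bit of its $i$-th signature.

\paragrf{Correctness:}
Every $f_a$ is increasing, so $t$ increases along every edge. Suppose that
$(u,v)$ has level $i$. The $i$-th signatures of $u$ and $v$ differ, so some $A_a$
with $a\le\lambda2^i$ cuts the edge. This proves (c). All slopes of every $f_a$ are
at least $1/2$, so the two bounds in \eqref{eq:gap} give
\[
t(v)-t(u)\ge\frac1{4R(\lambda2^i)}\ge\delta_{2^i}.
\]
The edge therefore crosses a barrier of level at most $i$, as required.

\paragrf{Balanced computation:}
Fix a weight $c$, a schedule $A_a$, the vertex set $U$ of one of its processors, a
count $p$ and a $p$-window $I$. Condition on $\zeta$ and on all the distortions except
$f_a$. Apply Lemma~\ref{lem:clock} to $U$, with $x_v=t_a(v)$,
$o_v=t(v)-f_a(t_a(v))$ and $\delta=\delta_p$. By \eqref{eq:rate} we may take
$\rho=2mT^c(A_a)+1/\delta_p$. Thus, except with probability $2e^{-y}$,
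\begin{equation}\label{eq:inv}
c(\{v\in U:t(v)\in I\})\le64r^2y\,\bigl(2m\,T^c(A_a)\,\delta_p+1\bigr).
\end{equation}
There are $2^{O(\Lambda)}$ choices of $(c,a,U,p,I)$. Take $y$ to be a sufficiently
large constant times $\Lambda$. Then \eqref{eq:inv} holds for all choices with
probability at least $7/8$. Fix such an outcome. The address bits are independent
of it.

Now fix $c$, $p=2^i$ and a $p$-window $I$, and let $V_I=\{v:t(v)\in I\}$. The
signatures form a tree under the prefix relation, with the $j$-th signatures at
depth $j$, for $1\le j\le i$. Let the mass of a signature be the $c$-weight of the
vertices of $V_I$ that have it. These vertices belong to a single processor of
$A_{\lambda2^j}$, and $T^c(A_{\lambda2^j})\le2^{i-j}\,\overline T^{\,c}(q)$ by the
definition of the envelope. By \eqref{eq:inv}, Lemma~\ref{lem:hash} applies with
\[
\beta=64r^2y\,\bigl(2m\,\overline T^{\,c}(q)\,\delta_p+1\bigr).
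\]
There are $2^{O(\Lambda)}$ choices of $c$, $p$, $I$ and a processor. So with
probability at least $7/8$, for all of them the task of that processor in $I$ has
weight at most $(1+\epsilon)c(V_I)/p+2K\beta y/\epsilon$. Summing over the
$3K/\delta_p$ windows gives
\[
T^c_p\le(1+\epsilon)\frac{c(V)}p+
\frac{384K^2r^2y^2}{\epsilon}\bigl(2m\,\overline T^{\,c}(q)+8R(q)\bigr).
\]
Here $K,r,y=O(\Lambda)$. Also $R(q)\le\overline S(q)$ and
$R(q)\le m\,\tmax(A_q)\le m\,\overline T(q)$. This proves both forms of (a).

\paragrf{Cache complexity:}
Keep an edge if both its ends lie in one task and the optimal sequential execution
in the order $\prec$ keeps it. A task follows $\prec$. Hence the kept edges pending
at a vertex form a subset of those pending at the same vertex in the sequential
execution, and they fit in the cache. So $\qsum_p(Z)-Q_1(Z)$ is at most the number
$Y_p$ of edges between different tasks. These are the edges between different
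$p$-windows.

For each $x$, the set $\{v:t_a(v)\le x\}$ is a state of $A_a$. Therefore
\[
\sum_{(u,v)\in E}\bigl(t_a(v)-t_a(u)\bigr)
=\int_0^1\bigl|\{(u,v)\in E:t_a(u)\le x<t_a(v)\}\bigr|\,dx\le M.
\]
Since all slopes are at most $3/2$, the differences $t(v)-t(u)$ sum to at most
$\frac32KM$. Over the choice of $\zeta$, an edge joins different $p$-windows with
probability at most $(t(v)-t(u))/\delta_p$. So $\Ex Y_p\le12KM\,\overline S(q)$. By
Markov's inequality, (d) holds for all of the at most $K$ values of $p$ with
probability at least $3/4$. The three failure probabilities add up to at most
$1/2$.
\end{proof}

\begin{corollary}\label{cor:mono}
Suppose that $p\,\tmax(A_p)$, $S(A_p)$ and $\bsum(A_p)$ are nondecreasing in $p$. Then
one PO program satisfies, for every $p=2,4,\dots,P$,
\[
\tmax_p=O(\Lambda^6)\,\tmax(A_p),\qquad
S_p\le24K\,S(A_p),\qquad
\bsum_p\le K\,\bsum(A_p).
\]
\end{corollary}

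\begin{proof}
Take $\lambda=\epsilon=m=1$ in Theorem~\ref{thm:main}.
\end{proof}

By \eqref{eq:mono}, some such monotonicity is needed if a PO program is to
reproduce the PA costs. It holds automatically when we minimize communication at
a fixed efficiency.

\begin{corollary}\label{cor:opt}
Fix $\sigma\ge1$. Let $B^*(p)$ be the least $\bsum$ of any $p$-processor schedule of
$G$ with time at most $\sigma T_1/p$, and suppose that such a schedule exists for
$p=P$. Then one PO program satisfies, for every $p=2,4,\dots,P$,
\[
\bsum_p\le4B^*(p),\qquad \tmax_p=O(\log^6(PT_1))\,\sigma T_1/p.
\]
\end{corollary}

\begin{proof}
Merging processors shows that $B^*(p)$ is defined and nondecreasing for $p\le P$.
Group the counts $p$ by $\lfloor\log B^*(p)\rfloor$, with one more group for
$B^*(p)=0$. In each group take an optimal schedule for the largest count, and
obtain the other schedules of the group by merging its processors. The schedules
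of group $j$ together cut fewer than $2^{j+1}$ edges. Apply Theorem~\ref{thm:main}
with $\lambda=\epsilon=m=1$. In part (c), the sum of $2^{j+1}$ over
$j\le\lfloor\log B^*(p)\rfloor$ is at most $4B^*(p)$.
\end{proof}

\paragrf{Discussions:}
Scheduling by a sum of coordinates goes back to Lamport's hyperplane method
\cite{Lam}, and timing functions also drive the cache-oblivious wavefront
algorithms of \cite{CGTT}. Here the coordinates are the clocks of arbitrary
schedules. The grouping in Corollary~\ref{cor:opt} is the doubling argument used in
incremental and hierarchical approximation \cite{LNRW}. It controls the number of
cut edges but gives no bound on time.

\subsection{Extension to Arbitrary Processor Counts and Heterogeneous Systems}
\label{sec:hetero}

As in \cite{TG}, let the machine have any number $p$ of processors, with fixed
speeds $\nu_1\le\dots\le\nu_p$, and put $\nu=\sum_i\nu_i$. A task of $w$ operations
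takes time $w/\nu_i$ on processor $i$. We fold a program by giving each processor a
block of consecutive addresses.

\begin{corollary}\label{cor:hetero}
Suppose that $\tmax(A_q)\le\sigma T_1/q$ for all $q$, and let $0<\epsilon\le1/2$. There
is a power of two $\lambda=O(\sigma\Lambda^6/\epsilon^2)$ with the following
property, provided $\lambda<P$. One PO program runs in time at most
$(1+5\epsilon)T_1/\nu$ on every machine for which $\lambda p^*\le P$, where $p^*$ is the
least power of two that is at least $\nu/(\epsilon\nu_1)$. Bounds (b)--(d) of
Theorem~\ref{thm:main} hold on that machine with $q=\lambda p^*$. For equal speeds,
$p^*<2p/\epsilon$.
\end{corollary}

\begin{proof}
We have $\overline T(\lambda p^*)\le\sigma T_1/(\lambda p^*)$. With $m=1$ and a suitable
$\lambda$, part (a) gives $\tmax_{p^*}\le(1+2\epsilon)T_1/p^*$. Give processor $i$ at
most $\lceil p^*\nu_i/\nu\rceil\le(1+\epsilon)p^*\nu_i/\nu$ consecutive processors of
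the folding onto $p^*$. The time is at most
$(1+\epsilon)(1+2\epsilon)T_1/\nu\le(1+5\epsilon)T_1/\nu$. Merging adds no supersteps,
no cut edges and no edges between tasks.
\end{proof}

\subsection{Extension to a Hierarchical Computing System}

Place $P$ processors with unbounded memories at the leaves of a complete binary
tree. An execution on this machine is a PO program on $P$ virtual processors,
followed by a final barrier of level $1$. A barrier of level $i$ costs $\ell_i$ and
an edge of level $i$ costs $g_i$, where $\ell_1\ge\dots\ge\ell_K\ge0$ and
$g_1\ge\dots\ge g_K\ge0$. The cost of the execution is $\tmax_P$ plus the costs of all
barriers and edges. This is the decomposable BSP model \cite{DK}, except that
communication is charged per word. Let $\mathrm{OPT}$ be the least cost for $G$.

A standard way to bound $\mathrm{OPT}$ from below is to look at one level and treat
each subtree there as a single fast processor. This gives the one-level optimum
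\[
\mathrm{OPT}_i=\min_{A\text{ on }2^i\text{ processors}}
\Bigl(\frac{2^i}{P}\,\tmax(A)+\ell_iS(A)+g_i\bsum(A)\Bigr).
\]

\begin{corollary}\label{cor:hier}
For every bounded-degree DAG and every such machine,
\[
\max_i\mathrm{OPT}_i\ \le\ \mathrm{OPT}\ \le\ O(\log^6(PT_1))\,\max_i\mathrm{OPT}_i.
\]
\end{corollary}

\begin{proof}
For the lower bound, fold an optimal execution onto $2^i$ processors. By
\eqref{eq:mono}, $(2^i/P)\tmax_{2^i}\le\tmax_P$. Each remaining barrier costs at least
$\ell_i$, and each cut edge costs at least $g_i$.

For the upper bound, let $A_{2^i}$ attain $\mathrm{OPT}_i$, and put
$W=\max_i\mathrm{OPT}_i$. Apply Theorem~\ref{thm:main} with $\lambda=\epsilon=m=1$. The
cost of the resulting program is at most
$\tmax_P+\sum_i(\ell_iS_{2^i}+g_i\bsum_{2^i})$. Since $\overline T(P)\le W$, the first
term is $O(\Lambda^6)W$. Since $\ell_i$ and $g_i$ are nonincreasing, parts (b) and (c)
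give $\ell_iS_{2^i}\le24KW$ and $g_i\bsum_{2^i}\le KW$.
\end{proof}

\subsection{Extension to a Distributed-Memory Computing System}
\label{sec:dist}

We now turn to communication along the critical path. Let $c_p(v)$ be $1/\Delta$
times the number of edges at $v$ that are cut by at least one of $A_2,\dots,A_p$, and
put
\[
\overline B(p)=\Delta\,\overline T^{\,c_p}(p).
\]
This quantity is small when each of these schedules spreads evenly the
communication of all of them. If the $A_q$ are the foldings of a PO program, their
cuts are nested, and \eqref{eq:mono} gives $\overline B(p)=\bmax_p$. Thus every PO
program with small $\bmax$ yields a PA algorithm with small $\overline B$. The next
corollary is the converse.

\begin{corollary}\label{cor:band}
For every PA algorithm, one PO program on $P$ virtual processors satisfies
(b)--(d) of Theorem~\ref{thm:main} with $q=p$, and also
\[
\tmax_p=O(\Lambda^7)\,\overline T(p),\qquad
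\bmax_p=O(\Lambda^7)\,\bigl(\overline B(p)+\overline S(p)\bigr).
\]
\end{corollary}

\begin{proof}
Take $\lambda=\epsilon=1$, and let $\mathcal C$ consist of the constant $1$ and the
nonzero $c_p$. Then $m\le K+1\le P$. By part (c), $\bmax_p\le\Delta T^{c_p}_p$. Now
apply part (a).
\end{proof}

In the network-oblivious model \cite{BPPSS}, words travel as messages at barriers. A
barrier of level $i$ allows messages between addresses that share their first $i-1$
bits. The \emph{degree} of a barrier in a folding is the largest number of messages
that one processor sends to, or receives from, other processors. Routing through
random intermediate nodes \cite{VB} converts our programs to this model.

\begin{lemma}\label{lem:msg}
A PO program on $P$ virtual processors yields a network-oblivious algorithm whose
folding onto each $p$ has at most $2S_p$ supersteps and total degree
$O\bigl(K(\bmax_p+S_p\log(PS_P))\bigr)$.
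\end{lemma}

\begin{proof}
Double every barrier. For each edge of level $i$, choose a relay independently and
uniformly among the addresses that share the first $i-1$ bits of its ends. Consider
the supersteps of the folding onto $2^i$ processors. Send the word to the relay at
the first copy of the barrier that ends the superstep of its tail. Forward it at the
second copy of the barrier that precedes the superstep of its head.

Fix $p$. Edges of level $i>\log p$ stay inside one processor. Fix $i\le\log p$ and one
superstep of the folding onto $2^i$ processors. Let $w$ be the largest number of ends
of level-$i$ edges that one of the $p$ processors has in that superstep. In each of
the two adjacent message rounds, a processor handles at most $w$ of these words as an
end point, and at most $w$ in expectation as a relay. By a Chernoff bound and a union
bound, some choice of relays makes all these loads $O(w+\log(PS_P))$. The supersteps of
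the folding onto $p$ refine those of the folding onto $2^i$, so the values $w$ sum to
at most $\bmax_p$. Summing over $i$ proves the lemma.
\end{proof}

\subsection{PO LCS and Stencil Algorithms}

Fix $d\ge2$, put $k=d-1$, and let $n\ge2$ be a power of two. The \emph{grid DAG} has
vertex set $\{0,\dots,n-1\}^d$, and an edge from $u$ to $v$ whenever $v-u$ is a nonzero
vector in $\{0,1,2\}^d$. For $d=2$ it contains the DAG of the LCS recurrence, with the
characters passed along the rows and columns. It also contains the nearest-neighbor
stencil with $k$ space dimensions, side $n/2$ and $n/2$ time steps: add the time
coordinate to each space coordinate. Upper bounds pass to subgraphs.

\begin{corollary}\label{cor:grid}
The grid DAG has a PO program such that, for every $p=2,4,\dots,n^k$ and every $Z$,
\[
\tmax_p=O\Bigl(\frac{n^d}p\log^7n\Bigr),\qquad
S_p=O(p^{1/k}\log n),\qquad
\qsum_p(Z)=O\Bigl(\frac{n^d}{Z^{1/k}}+n^kp^{1/k}\log^2n\Bigr).
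\]
As a network-oblivious algorithm it has total degree $O(n^kp^{1/k-1}\log^8n)$.
\end{corollary}

\begin{proof}
We start from the usual blocked wavefront (see \cite{CR} for LCS). For $q\le n^k$, let
$b_q$ be the largest power of two with $b_q^k\le q$. Cut the grid into cubes of side
$n/b_q$. The processor of a cube is given by its first $k$ indices, and its superstep by
the sum of all $d$ indices. Each task is one cube, so $S(A_q)=O(q^{1/k})$ and
$\tmax(A_q)=O(n^d/q)$.

Let $q\le p$. A vertex with $c_p(v)>0$ lies within distance $2$ of a face of a cube of
$A_p$. Such vertices form an $O(b_p/n)$ fraction of each cube of $A_q$. Hence
$T^{c_p}(A_q)=O(n^kb_p/q)$ and $\overline B(p)=O(n^kp^{1/k-1})$. This bound also covers
$\overline S(p)$, since $p\le n^k$.

The edges split into $O(n^k)$ straight directed paths, and each path has at most one
pending edge in any state. So $M=O(n^k)$. Let $\prec$ be the recursive
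divide-and-conquer order. By the same count, all edges inside an aligned cube of a
suitable side $\Theta(Z^{1/k})$ can be kept, so $Q_1(Z)=O(n^d/Z^{1/k})$. Apply
Corollary~\ref{cor:band} and Lemma~\ref{lem:msg}.
\end{proof}

For LCS, the PA wavefront has time at most $2n^2/p$ and at most $2p$ supersteps for
every $p\le n$. No PO program matches both within constant factors.

\begin{theorem}\label{thm:lcs}
Consider a PO program on $n$ virtual processors for the $n\times n$ LCS grid. Suppose
that $\tmax_n\le\sigma n$ and that $S_p\le gp$ for every $p\le n$, where $\sigma,g\ge1$.
Then $g\sigma^2=\Omega(\log n)$.
\end{theorem}

\begin{proof}
\textbf{Outline:}
Between two barriers, the regions of different processors are separated by idle
diagonals. Few supersteps force many such regions at every time scale. A martingale
argument bounds their weighted number over all scales together.

\paragrf{More details:}
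Assume $n\ge96$. Run the folding onto $n$ processors in unit ticks, with at most one
vertex per processor in each tick. Let $N\in[\sigma n,2\sigma n)$ and
$\kappa\in[48\sigma,96\sigma)$ be powers of two. In this proof a \emph{window} is a
dyadic subinterval $I$ of $[0,N)$ with $|I|\ge\kappa$, and $s_I=|I|/\kappa$. Let
$\theta_I(x)$ be the number of cells $(i,j)$ with $i-j=x$ that are executed in $I$.

Two adjacent diagonals form a directed path that alternates between them. The cells
of this path executed in $I$ are consecutive, so
\begin{equation}\label{eq:lip}
|\theta_I(x)-\theta_I(x+1)|\le1\qquad(x\in\mathbb Z).
\end{equation}
A \emph{region} of $I$ is a maximal interval of diagonals on which $\theta_I>0$. By the
same observation, the cells executed in a region during $I$ are connected by edges of
the grid. Call a region \emph{heavy} if it has a diagonal with $\theta_I\ge3s_I$, and let
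$H(I)$ be the number of heavy regions. We first show that
\begin{equation}\label{eq:regions}
\sum_Is_I^2\,H(I)\le4n^2.
\end{equation}

For each $I$, divide $\mathbb Z$ into aligned \emph{runs} of $s_I$ diagonals. A run is
\emph{on} if it has a diagonal with $\theta_I\ge3s_I$, and \emph{off} if it has one with
$\theta_I=0$. By \eqref{eq:lip}, $\theta_I>2s_I$ on the whole run in the first case, and
$\theta_I<s_I$ in the second. In all other cases the run inherits the state of the run
that contains it in the parent window. At the root, the inherited state is off. A run
\emph{flips} if its state differs from the one it would inherit. Let $F(I)$ be the number
of flips in $I$.

A run that is on has no diagonal with $\theta_I=0$, and every heavy region contains such
a run. So $H(I)$ is at most the number of maximal intervals of diagonals that are on. One
flip increases that number by at most one. Hence $H(I)\le\sum_{I'\supseteq I}F(I')$. A
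window $I'$ has $2^j$ descendants $j$ levels below it, each with $s_I^2=4^{-j}s_{I'}^2$.
Therefore
\[
\sum_Is_I^2H(I)\le2\sum_Is_I^2F(I)
=2\sum_x\ \sum_{I:\ \text{the run of $x$ flips in }I}s_I.
\]
Fix $x$ and descend from the root window $I_0$, choosing a uniformly random half each
time. The window $I$ is visited with probability $s_I/s_{I_0}$, and $\theta_I(x)/s_I$ is a
nonnegative martingale. Call its initial value $z$. The run of $x$ can flip on only when
the martingale exceeds $2$, and off only when it is below $1$. By Doob's maximal
inequality, a first flip on occurs with probability at most $z/2$. After each flip off,
another flip on occurs with conditional probability at most $1/2$. So the expected number
of flips on is at most $z$, and that of all flips is at most $2z$. The inner sum above is
thus at most $2zs_{I_0}=2\theta_{I_0}(x)$. Summing over $x$ proves \eqref{eq:regions}.

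Now fix a power of two $w$ with $\kappa\le w\le n/(4g)$, and consider the windows of length
$w$. Let $p$ be the largest power of two that is at most $n/(4gw)$. At most $gp$ of these
windows have a barrier of the folding onto $p$ processors in their interior. They contain
at most $gp\cdot wn\le n^2/4$ cells. Regions that are not heavy contain at most
$2n\cdot(N/w)\cdot3w/\kappa\le n^2/4$ cells in total. So at least $n^2/2$ cells lie in heavy
regions of windows with no such barrier.

The cells of one of these regions are connected and lie in one superstep. They therefore
belong to one of the $p$ processors, which executes at most $n/p$ cells per tick. The
region has at most $wn/p<8gw^2$ cells, so there are at least $n^2/(16gw^2)$ heavy regions.
Each value of $w$ thus contributes at least $n^2/(16g\kappa^2)$ to \eqref{eq:regions}. It
follows that $\log(n/(4g\kappa))\le64g\kappa^2$, and so $g\sigma^2=\Omega(\log n)$.
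\end{proof}

\paragrf{Discussions:}
Bilardi et al.\ \cite{BPPSS} charge each superstep its degree plus a latency $\ell$. For
$\ell=O(n^k/p)$, their stencil algorithms cost $O(n\,4^{\sqrt{\log n}})$ when $k=1$ and
$O((n^2/\sqrt p)\,8^{\sqrt{\log n}})$ when $k=2$. In the same range,
Corollary~\ref{cor:grid} replaces both superpolylogarithmic factors by $\log^8n$, and it
covers every fixed dimension.

For LCS with one-word lines, the PACO algorithm \cite{TG} has time $(1+o(1))n^2/p$ and
$O(n^2/Z+pn\log(pZ))$ misses. Applying Corollary~\ref{cor:hetero} to the wavefront with
$\epsilon=1/\log n$ gives one PO program with the same time bound and
$O(n^2/Z)+pn\log^{O(1)}n$ misses, for every integer $p\le n/\log^{C}n$, where $C$ is a
constant.

\subsection{Balanced Communication Can Require Awareness}

Corollary~\ref{cor:mono} becomes false if $\bsum$ is replaced by $\bmax$.

\begin{theorem}\label{thm:poly}
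Let $q\ge2$ be a power of two and $P=q^2$. For arbitrarily large $w$, there is a
bounded-degree DAG with $T_1=qw$ and the following properties. It has a PA algorithm with
time $T_1/p$ and at most two supersteps for all $p\le P$, with $\bmax(A_p)=0$ for $p\le q$ and
$\bmax(A_p)\le\Delta w/p$ for $p>q$. On the other hand, every PO program with
\[
\tmax_P\le\alpha T_1/P,\qquad \bmax_q\le\alpha w/P,\qquad \bmax_P\le\alpha w/P
\]
has $\alpha=\Omega(\sqrt P)$.
\end{theorem}

\begin{proof}
There are constants $\Delta$ and $0<\eta\le1$ such that, for all large even $w$, some
$\Delta$-regular bipartite graph $X$ on $w$ vertices has at least $\eta|U|$ edges leaving
every set $U$ with $|U|\le w/2$ (see \cite{HLW}). Take $w$ divisible by $2P$. Direct the edges
of $X$ from one side to the other, and add $(q-1)w$ isolated vertices.

For $p\le q$, put $X$ on one processor and use the isolated vertices to equalize the loads.
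For $p>q$, spread each side of $X$ and the isolated vertices evenly, and use one superstep per
side. These schedules have the stated costs.

Suppose that a PO program meets the three bounds with $\alpha<\eta q/2$. In the folding onto $q$
processors, some processor holds more than half of $X$. Otherwise the cut edges would have at
least $\eta w$ ends, which gives $\bmax_q\ge\eta w/q>\alpha w/P$. In the folding onto $P$
processors, this processor splits into $q$ processors. Each of them holds at most
$\alpha T_1/P\le w/2$ vertices. Together they therefore hold at least $\eta w/2$ ends of cut
edges. So $\bmax_P\ge\eta w/(2q)>\alpha w/P$, a contradiction.
\end{proof}

\section{Concluding Remarks}

\paragrf{More Related Works:}
Valiant \cite{Val11} gave portable optimal algorithms for several specific problems on a
multi-level model that also bounds the memories. Bilardi and Peserico \cite{BP} showed that
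temporal locality is not always portable across sequential memory hierarchies.
Theorem~\ref{thm:main}(d) accordingly compares with a given sequential order. The lower bound
for broadcast in \cite{BPPSS} concerns not knowing the latency. We take one schedule per
processor count and do not address that issue. Cache bounds under work stealing \cite{FS,GNS}
and the nested dataflow model \cite{DST} concern dynamic scheduling rather than folding. Guo,
Gao and Tang \cite{GGT} recently extended the PACO approach to the FFT.

\paragrf{Conclusions:}
For a fixed bounded-degree DAG with monotone costs, knowing the number of processors is worth
at most a polylogarithmic factor in time, supersteps and total communication. Some loss is
unavoidable already for the LCS grid, and the loss can be polynomial when communication is
measured at the busiest processor.

Several questions remain. Our upper and lower bounds have different powers of the logarithm,
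and the upper bounds are asymptotic results that we have not tested in practice. The
transformation needs the same DAG for all $p$, so it does not cover algorithms that choose
their pivots, summation trees or recomputation according to $p$. The cache bound assumes
one-word lines, and its additive term is large when the PA schedules use much space.
Corollary~\ref{cor:hier} does not cover bounded memories or arbitrary networks.

\end{document}
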